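# Square-Root Loss for Almost Satisfiable Partition Problems with Prescribed Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Given weighted constraints over a fixed set of labels, and the exact number of variables that must receive each label, suppose that some labeling with these sizes violates an $\varepsilon$ fraction of the weight. We study the *loss*, the fraction violated by an efficient algorithm that keeps the sizes exactly.

- **Unique games :** loss $O(\sqrt\varepsilon)$ in randomized polynomial time, with a running time independent of $\varepsilon$. This includes Max-Cut$_k$ and Max-Uncut$_k$ for every $k$. For Max-Bisection, earlier algorithms either lost $O(\varepsilon^{1/3}\log(1/\varepsilon))$ or took time exponential in a power of $1/\varepsilon$.
- **Every tractable language in the Bulatov–Marx dichotomy :** loss $O(\sqrt\varepsilon)$ in randomized polynomial time for each fixed $\varepsilon$.

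Assume the Small-Set Expansion Hypothesis and $NP\not\subseteq BPP$, and allow sizes to be prescribed in a sufficiently large constant number of groups. Then for every finite language the best loss at fixed $\varepsilon$ is $O(\varepsilon)$, $\Theta(\sqrt\varepsilon)$ or $\Theta(1)$, and we determine which.

## 1 Introduction

A *language* $\Gamma$ is a finite set of relations over a set $D$ of $q\ge2$ labels. An instance has a set $V$ of $n$ variables and $m$ constraints from $\Gamma$, with weights $w_e$ that sum to 1. The variables are divided into at most $c$ groups $V_j$. A labeling is *feasible* if it gives label $a$ to exactly $k_{j,a}$ variables of $V_j$, where the numbers $k_{j,a}$ are part of the input and $\sum_a k_{j,a}=|V_j|$. The usual case is $c=1$.

The *cost* of a labeling is the weight that it violates, and $Opt$ is the least cost of a feasible labeling. An algorithm has *loss* $g$ if it finds a feasible labeling of cost at most $g(\varepsilon)$ whenever $Opt\le\varepsilon$. Throughout, $\Gamma$ and $c$ are fixed, and $C$ and $O(\cdot)$ hide constants that depend only on them.

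Feige and Langberg [FL01] studied four such problems, in each of which $k$ vertices of a graph are chosen. They are Max-Dense Subgraph$_k$ (the relation $x\wedge y$), Max-Cut$_k$ ($x\ne y$), Max-Uncut$_k$ ($x=y$) and Max-Vertex Cover$_k$ ($x\vee y$). They showed that if $k$ vertices can cover all the edges, then $k$ vertices covering 80% of them can be found. We ask for which problems such a guarantee can be brought close to 100%, and at what rate.

There are two difficulties. The first appears in an example of [FL01]. On three equal disjoint cliques, their semidefinite relaxation of Max-Uncut$_{n/2}$ cuts nothing, whereas every bisection cuts about a sixth of the edges or more. The relaxation misses a subset sum problem on the large rigid parts of the instance. Conditioning on the labels of these parts takes exponential time. We instead arrange them in a tree and use dynamic programming. On the rest of the instance, an average of many labelings can be cut and pasted into a single labeling.

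The second difficulty arises with more than two labels. A constraint may then match classes of labels, and the relevant classes depend on which labels are in use. An arbitrarily small error in a fractional solution can change them completely. We give a rounding technique that is stable under such errors and never increases the probability of a label.

### 1.1 Previous work and our results

Table 1 lists the results. Our algorithms are randomized and succeed with high probability.

**Max-Cut$_k$, Max-Uncut$_k$ and unique games :** In a *unique game* every constraint is unary, or has the form $x_v=\sigma(x_u)$ for a permutation $\sigma$ of $D$. Without sizes, loss $O(\sqrt\varepsilon)$ is known [CMM06].

For Max-Bisection, Guruswami, Makarychev, Raghavendra, Steurer and Zhou [GM+11] obtained loss $O(\varepsilon^{1/3}\log(1/\varepsilon))$ in polynomial time. Raghavendra and Tan [RT12] obtained $O(\sqrt\varepsilon)$ in time $n^{poly(1/\varepsilon)}$, and the solver of [GS12] reduces running times of this kind to $2^{poly(1/\varepsilon)}poly(n)$. For Min-Bisection, Räcke's algorithm [Räc08] gives $O(\varepsilon\log n)$.

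We obtain loss $O(\sqrt\varepsilon)$ for all unique games and all sizes, in time polynomial in the input length alone (Theorem 3.1). To our knowledge this is new for both bisection problems. Under the Small-Set Expansion Hypothesis the rate is optimal already for Min-Bisection [RST12].

**Bulatov–Marx languages :** We call $\Gamma$ a *BM language* if it has a majority polymorphism and a conservative Mal'tsev polymorphism. Bulatov and Marx [BM10] proved that for $c=1$, deciding whether $Opt=0$ is in $P$ for these languages and $NP$-complete for all others. On two labels, BM relations are conjunctions of unique game constraints. On more labels the class is much richer.

Without sizes, loss tending to zero is achievable for all languages of bounded width [BK16]. For BM languages without sizes, [DK+17] gives loss $O(\varepsilon^{1/t})$, where $t$ grows with $q$. We obtain loss $O(\sqrt\varepsilon)$, with arbitrary sizes, in time $n^{O(\varepsilon^{-5})}$ (Theorem 2.4).

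**The remaining languages :** Hardness on almost satisfiable instances is known for several Boolean problems with sizes, including Max-Vertex Cover$_k$ under the Unique Games Conjecture [GL16, Man19, AS19]. In a *product language*, every relation is a Cartesian product of unary relations. Section 4 shows that these languages have linear loss, and proves the lower bounds in the table.

| Language | Example | Our loss | Time | Lower bound |
|---|---|---|---|---|
| Product | Max-Dense Subgraph$_k$ | $O(\varepsilon)$ | polynomial | |
| Unique games, not product | Max-Cut$_k$, Max-Uncut$_k$ | $O(\sqrt\varepsilon)$ | polynomial | $\Omega(\sqrt\varepsilon)$ |
| Other BM languages | | $O(\sqrt\varepsilon)$ | $n^{O(\varepsilon^{-5})}$ | $\Omega(\sqrt\varepsilon)$ |
| Not BM | Max-Vertex Cover$_k$ | | | $\Omega(1)$ |

Table 1: The algorithms work for every fixed $c$. The lower bounds assume the Small-Set Expansion Hypothesis and $c\ge 2^q+2$.

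### 1.2 Structure

Section 2 presents the rounding technique and applies it to BM languages. Section 3 uses it in the polynomial time algorithm for unique games. Section 4 treats the remaining languages. The appendix proves the algebraic lemmas and two probabilistic estimates.

A *partial labeling* may give a variable the value $\bot$, and then every constraint on that variable counts as violated. If it uses each label $a$ at most $k_{j,a}$ times in each $V_j$, it extends to a feasible labeling of no larger cost. We write $\deg(v)$ for the weight of the constraints on $v$. As is customary, we treat convex programs as solved exactly.

## 2 Bulatov–Marx languages

### 2.1 Blocks

Let $\langle\Gamma\rangle$ be the set of relations definable by conjunction and existential quantification from $\Gamma$, equality and all unary relations. A binary relation is *rectangular* if it is a union of products $A_i\times B_i$, where the $A_i$ are disjoint and the $B_i$ are disjoint. A *copy* of a Boolean relation is obtained by renaming 0 and 1 as two labels, separately in each coordinate. The next two lemmas adapt the structure theory of [BM10], and are proved in Appendix A.

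**Lemma 2.1** *(a) If $\Gamma$ is a BM language, then every binary relation in $\langle\Gamma\rangle$ is rectangular, and every relation in $\langle\Gamma\rangle$ is the conjunction of its projections to at most two coordinates.*

*(b) Otherwise $\langle\Gamma\rangle$ contains a copy of $x\vee y$ or a copy of $x\oplus y\oplus z=1$.*

**Lemma 2.2** *For a BM language, every nonempty $T\subseteq D$ has a partition into* blocks, *at least two if $|T|\ge2$, with the following properties.*

*(a) Let $R\in\langle\Gamma\rangle$ be binary, with projections $T$ and $T'$. Either $R=T\times T'$, or there is a bijection $A\mapsto A'$ from the blocks of $T$ to those of $T'$ such that $R\subseteq\bigcup_A A\times A'$.*

*(b) If $T'\subseteq T$ meets every block $A$ of $T$, then the blocks of $T'$ are the sets $A\cap T'$.*

For the rest of this section $\Gamma$ is a BM language. Replace every constraint by its binary projections, which share its weight equally. By Lemma 2.1(a), costs change by a constant factor. A unary constraint is regarded as a binary one whose two variables coincide. Thus every constraint has the form $e=(u,v,R)$ with $R\in\langle\Gamma\rangle$.

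### 2.2 A rounding technique

**The semidefinite relaxation :** There is a unit vector $v_0$, and a vector $v_a$ for each variable $v$ and label $a$.

$$
\begin{array}{lll}
(SDP)\quad\text{Minimize} & \sum_e w_e\varepsilon_e, & \varepsilon_e=\sum_{(a,b)\notin R}\langle u_a,v_b\rangle\\
\text{subject to:} & \sum_a v_a=v_0,\quad \langle v_a,v_b\rangle=0 & \text{for all } v \text{ and } a\neq b\\
& \langle u_a,v_b\rangle\ge0 & \text{for all } u,v,a,b
\end{array}
$$

For $A\subseteq D$ let $v_A=\sum_{a\in A}v_a$. Its *mass* is $p_v(A)=\|v_A\|^2$, and we drop the subscript when $v$ is clear. Put
$$\kappa(u,v)=\max_{a,b}|\langle u_a,v_b\rangle-p_u(a)p_v(b)|.$$
For disjoint sets $A,A'$ of positive mass, let $z(A,A')$ be the unit vector in the direction of $v_A/p(A)-v_{A'}/p(A')$.

**The rounding technique :** Let $\tau\le1/2$ be a power of 2. For every integer $i$ choose a *threshold* $t_i$ uniformly in $[2^i,2^{i+1})$. Choose also standard Gaussian vectors $g_h,g'_h$ for $1\le h\le q$. These choices are independent, and all variables share them.

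The *level* of a mass $p>0$ is the largest $i$ with $t_i\le p$. Masses of the same level differ by a factor less than 4. A block is *light* if its level is below $\log_2\tau$. So light blocks have mass below $2\tau$, and the others have mass at least $\tau$.

Each variable starts with $T=\{a:p(a)>0\}$, $h=1$ and a *credit* $s=1$, and repeats the following. Here $\Phi$ is the normal distribution function.

1. If $T$ is empty, end with $\bot$. Otherwise let $L$ be the union of the blocks of $T$ of lowest level.
2. *(Prune.)* If these blocks are light, multiply $s$ by $p(T\setminus L)/p(T)$, replace $T$ by $T\setminus L$, and return to step 1.
3. If $T=\{a\}$, end with $a$.
4. *(Split.)* If $L=T$, first replace $L$ by the block $A$ that maximizes $\langle g_h,v_A\rangle/p(A)$. Then replace $T$ by $L$ if
$$\langle g'_h,z(L,T\setminus L)\rangle\le\Phi^{-1}\big(p(L)/p(T)\big),$$
and by $T\setminus L$ otherwise. Increase $h$ by 1 and return to step 1.

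If the run ends with $a$, an independent coin sets $x_v=a$ with probability $s$. In all other cases $x_v=\bot$. Let $Y_{v,a}$ equal $s$ if the run ends with $a$, and 0 otherwise.

**Lemma 2.3 (Rounding lemma)** *(a) Given the thresholds, $E[Y_{v,a}]\le p_v(a)$ and $\sum_aE[Y_{v,a}]\ge1-2q\tau$. If $p_v(a)=1$ then $x_v=a$.*

*(b) The partial labeling $x$ violates $e$ with probability at most $C(\tau+\varepsilon_e/\tau)$.*

*(c) Given the thresholds, $|Cov(Y_{u,a},Y_{v,a})|\le C\kappa(u,v)/\tau$ for all $u,v$.*

**Proof of (a) :** Follow the quantity $s\,p(a)/p(T)$ while $a\in T$. Set it to 0 if a split drops $a$, and freeze it if $a$ is pruned. It is a martingale that starts at $p(a)$, and it equals $Y_{v,a}$ at the end unless $a$ is pruned. A label of mass at least $2\tau$ is never pruned. This proves (a).

Dividing these martingales by $p(a)$ and summing over $a$ also gives, for each $h$,
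$$E\big[s/p(T)\text{ at the start of split }h\big]\le q, \tag{1}$$
where the quantity is 0 if there is no such split.

**Proof of (b) :** Let $e=(u,v,R)$. The numbers $\pi(a,b)=\langle u_a,v_b\rangle$ form a distribution on $D^2$. The two runs depend only on inner products. So we may identify $u_a$ and $v_b$ with the indicator functions of row $a$ and column $b$ in $L^2(\pi)$.

Call $\xi>0$ *quiet* if, for every $Z\subseteq D^2$ with $\pi(Z)>\xi$, no threshold lies within $4q^2\xi$ of $\pi(Z)$. Let $\xi_0=\max(\varepsilon_e,\tau^2)$. Let $X$ be the least quiet number of the form $2^j\xi_0$ with $j\ge0$, and put $\Delta=q^2X$. Lemma B.1 shows that $\Pr(X>\xi)\le C\xi_0/\xi$. Hence
$$\Pr(\Delta\ge\tau)\le C\xi_0/\tau,\qquad E\big[\sqrt\Delta\big]\le C\sqrt{\xi_0}. \tag{2}$$

Fix thresholds with $\Delta<\tau$. Call a pair *big* if $\pi(a,b)>X$. Big pairs belong to $R$, since $X\ge\varepsilon_e$. Each has mass above $4\Delta$, since $X$ is quiet and the thresholds accumulate at 0. The other pairs have total mass at most $\Delta$.

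Restrict the functions $u_a$ and $v_b$ to the big pairs. Applying steps 1–4 to the restricted functions, with the same random choices, defines a *reference run* for each of $u$ and $v$.

*The reference runs respect $R$.* Call their current sets $T,T'$ *matched* if every big pair $(a,b)$ has $a\in T$ exactly when $b\in T'$. This holds at the start. For matched sets, $R\cap(T\times T')$ has projections $T$ and $T'$. If it equals $T\times T'$, then any two labels with which the runs end satisfy $R$.

Otherwise Lemma 2.2(a) pairs up the blocks of $T$ and $T'$. Paired blocks cover the same big pairs, so their restricted vectors are equal. The two runs therefore make corresponding steps, and their sets stay matched.

*A true run follows its reference run.* Let $B$ be the set of rows that contain a big pair, and let $T$ be the current set of the true run of $u$. We maintain that the reference run has the set $T\cap B$ and the same counter $h$.

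Suppose that some block of $T$ misses $B$. It has mass at most $\Delta$, so it is light, and its level is lower than that of every block that meets $B$. The true run then prunes only labels outside $B$, and we let the reference run wait.

Suppose that all blocks of $T$ meet $B$. By Lemma 2.2(b) they correspond to the blocks of $T\cap B$. Corresponding masses differ by at most $\Delta$, so they have the same level because $X$ is quiet. Hence the two runs prune corresponding blocks, or end with the same label, or both split.

By Lemma B.2, a split has different outcomes in the two runs with probability at most $C\sqrt{\Delta/p(T)}\le C\sqrt\Delta/p(T)$. The credit never increases. So by (1), the probability that the runs part and yet $x_u\ne\bot$ is at most $C\sqrt\Delta$. The same holds for $v$.

Together with (a) and (2), the probability that $e$ is violated is at most $C(\tau+\xi_0/\tau+\sqrt{\xi_0})$. This is $O(\tau+\varepsilon_e/\tau)$.

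**Proof of (c) :** Given the thresholds, a run has a constant number of possible histories, and the history determines $Y_{v,a}\in[0,1]$. A history is an intersection of events, one for each Gaussian vector. Each event depends only on the projection of that vector to a space
$$\Big\{\sum_A\gamma_Av_A:\ \sum_A\gamma_Ap(A)=0\Big\},$$
where the sets $A$ are disjoint and have mass at least $\tau$.

A unit vector of this space has $|\gamma_A|\le\tau^{-1/2}$, and it equals $\sum_A\gamma_A(v_A-p(A)v_0)$. So two such unit vectors, one for $u$ and one for $v$, have inner product at most $q^2\kappa(u,v)/\tau$. The maximal correlation between two Gaussian projections is attained by linear functions [Jan97, Chapter 10]. Hence the same bound holds for the absolute covariance of the two events. The Gaussian vectors are independent, so summing over them and over pairs of histories proves (c). ∎

### 2.3 An algorithm for fixed $\varepsilon$

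**Theorem 2.4** *Let $\Gamma$ be a BM language. Given an instance and $\varepsilon>0$ with $Opt\le\varepsilon$, a feasible labeling of cost $O(\sqrt\varepsilon)$ can be found in randomized time $n^{O(\varepsilon^{-5})}$ times a polynomial in the input length.*

**Proof :** We may assume that $\delta=\sqrt\varepsilon\le1/2$ is a power of 2. For each $k=k_{j,a}>0$, let $H_{j,a}$ consist of the $\lceil k/\delta\rceil$ variables of largest degree in $V_j$, or all of $V_j$ if it is smaller. This treatment of small sizes follows [Man19, MPV25]. Let $\mu$ be the average of the uniform distributions on these sets.

We use the conditioning of [BRS11, RT12]. Take a solution of cost at most $\varepsilon$ to $t+2$ rounds of the Lasserre hierarchy, with the size constraints. Conditioning on at most $t$ variables drawn from $\mu$ brings the expected mutual information of two $\mu$-random variables down to $O(1/t)$. It preserves the size constraints, and it preserves the cost on average. Take $t=O(\delta^{-10})$ and try all conditionings. By the inequalities of Pinsker and Markov, we find a solution of $(SDP)$ with
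$$\sum_ew_e\varepsilon_e\le3\varepsilon,\qquad \sum_{v\in V_j}p_v(a)=k_{j,a},\qquad E_{u,v\sim\mu}[\kappa(u,v)]\le\delta^5 .$$

Run steps 1–4 with $\tau=\delta$ and omit the final coins. By Lemma 2.3(b), the resulting partial labeling has expected cost $O(\delta)$. Among the variables of $H_{j,a}$ that end with $a$, keep the $k_{j,a}$ of largest degree, or all if there are fewer. Set all other variables to $\bot$.

It remains to bound the degree that is not kept. Fix $j,a$ with $k=k_{j,a}>0$, and let $H=H_{j,a}$ and $S=\sum_{v\in H}Y_{v,a}$. Given the thresholds, Lemma 2.3 gives $E[S]\le k$ and $Var(S)\le C|H|^2\delta^4=O(k^2\delta^2)$.

The numbers $Y_{v,a}\min(1,k/S)$, for $v\in H$, lie in $[0,1]$ and sum to at most $k$. The total degree is at most 2. So the degree kept for $j,a$ is at least
$$\sum_{v\in H}\deg(v)Y_{v,a}-2(S-k)_+/k,$$
and the last term has expectation $O(\delta)$.

Every variable of $V_j\setminus H$ has degree at most $2\delta/k$. Hence extending the sum to $V_j$ adds at most $2\delta$ in expectation. Summing over $j,a$ and using Lemma 2.3(a), the expected degree not kept is $O(\delta)$. We complete the labeling, repeat, and return the best result. ∎

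## 3 Max-Cut$_k$, Max-Uncut$_k$ and unique games

**Theorem 3.1** *For fixed $q$ and $c$ there is a randomized algorithm that, given a unique game with prescribed sizes, finds a feasible labeling of cost $O(\sqrt{Opt})$ in time polynomial in the input length.*

We first dispose of very small optima, as in [DK+17]. Each connected component of a unique game has at most $q$ solutions, so dynamic programming finds a feasible labeling of cost 0 if there is one. Apply this to the $i$ heaviest constraints, for every $i$. If $Opt\le1/m^2$, then an optimal labeling satisfies all constraints heavier than $Opt$, and the others weigh at most $m\cdot Opt\le\sqrt{Opt}$.

Otherwise we try each power of 4 between $1/m^2$ and $1/4$ as $\varepsilon$. If $Opt>1/4$, any feasible labeling will do. It therefore suffices to reach cost $O(\delta)$, where $\delta=\sqrt\varepsilon$, in time polynomial in the input length and $1/\varepsilon$, when $Opt\le\varepsilon$. Let $x^*$ be an optimal labeling.

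### 3.1 Centers and cells

**The semidefinite relaxation :** Add to $(SDP)$ the triangle inequalities for the squared distances between the vectors $v_a$, and require cost at most $\varepsilon$. We impose no size constraints. Let $K$ be the convex set of Gram matrices of solutions. We regard $x^*$ as a point of $K$.

Given $y\in K$, let $y'=(1-\varepsilon)y+\varepsilon y^0$, where $y^0$ is the Gram matrix of a uniformly random labeling. In this subsection and the next, the vectors and the numbers $\varepsilon_e$ are those of $y'$. For a permutation $\sigma$ define
$$d_\sigma(u,v)=\tfrac12\sum_a\|u_a-v_{\sigma(a)}\|^2,\qquad d(u,v)=\min_\sigma d_\sigma(u,v).$$
Then $d_\sigma(u,v)$ is the cost under $y'$ of the constraint $x_v=\sigma(x_u)$. The triangle inequalities make $d$ a metric, and distinct variables are at distance at least $\varepsilon/2$.

Put $\ell_e=\varepsilon+\varepsilon_e$ and $\nu(v)=\sum_{e\ni v}w_e\sqrt{\ell_e}$. Since $\sum_e w_e\ell_e\le3\varepsilon$,
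$$\nu(v)\ge\delta\deg(v),\qquad \delta\le\nu(V)\le4\delta. \tag{3}$$

**The centers :** Around each variable take the smallest closed ball of $\nu$-measure at least $\varepsilon$. Scan these balls by increasing radius, and keep a ball if it is disjoint from those already kept. Let $N$ be the set of centers of the kept balls, so that $|N|\le4/\delta$. Let $\rho(v)=d(v,N)$. This is at most twice the radius of the ball of $v$, and hence
$$\nu\big(\{u: d(u,v)<\rho(v)/2\}\big)<\varepsilon\qquad\text{for all } v\notin N. \tag{4}$$

**The cells :** Following [CKR04], order $N$ at random and choose $\alpha$ uniformly in $[1,2]$. Let $f(v)$ be the first center within distance $\alpha\rho(v)$ of $v$. The *cell* of a center $o$ is $f^{-1}(o)$. A constraint is *crossing* if its variables lie in different cells.

**The tree :** By [FRT04, Gup01], one can efficiently sample a tree on $N$, with edge lengths $d$, in which every distance is stretched by an expected factor $O(\log 2|N|)$. Sample it independently of $f$, and attach every $v\notin N$ to $f(v)$ as a leaf. Each edge $uv$ of the resulting tree carries a *tree constraint* $x_v=\sigma(x_u)$, where $\sigma$ attains $d(u,v)$.

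**The auxiliary game :** Let $\Lambda$ be the unique game on $V$ with the following constraints.

1. For each crossing constraint $e$, say $x_v=\sigma(x_u)$, take all tree constraints on the path from $u$ to $v$. Take also the unary constraint $\sigma(x_u)=\sigma'(x_u)$, where $\sigma'$ is the composition of the permutations along this path. Each of these gets weight $w_e$. Together they imply $e$.
2. For each $v\notin N$, take the tree constraint between $v$ and $f(v)$, with weight $\nu(v)/\rho(v)$.

We also write $\Lambda(\cdot)$ for the cost in this game. It is a linear function of the Gram matrix, nonnegative on solutions of $(SDP)$. Its gradient has norm at most some $G=poly(n/\varepsilon)$.

**Lemma 3.2** *$E[\Lambda(y)]\le C_1\delta$ for a constant $C_1$.*

**Proof :** Since $\Lambda(y)\le2\Lambda(y')$, we bound $\Lambda(y')$. The constraints of the second kind contribute at most $2\nu(V)\le8\delta$.

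Consider a constraint $e$ on distinct variables $u,v$, and let $r=\min(\rho(u),\rho(v))$. Suppose that $r>0$. For a center $o$, consider the two ratios $d(u,o)/\rho(u)$ and $d(v,o)/\rho(v)$. If the smaller is at most 2, then they differ by at most $3d(u,v)/r$, because $\rho$ is 1-Lipschitz.

Rank the centers by their smaller ratio. If $f(u)\ne f(v)$, then for some $i$ the center of rank $i$ has $\alpha$ between its two ratios and precedes all centers of lower rank in the random order. Thus
$$\Pr\big(f(u)\ne f(v)\big)\le\frac{3d(u,v)}{r}\sum_{i\le|N|}\frac1i .$$
Given $f$, the tree path from $u$ to $v$ has expected length $O(\log2|N|)\cdot(r+d(u,v))$. Let $L_e$ be the length of this path if $e$ is crossing, and 0 otherwise. It follows that $E[L_e]=O(\log^22|N|)\,\varepsilon_e$. This also holds when $r=0$.

The tree constraints that replace $e$ cost $w_eL_e$. If $\sigma(a)\ne\sigma'(a)$, then $\langle u_a,v_{\sigma(a)}\rangle+\langle u_a,v_{\sigma'(a)}\rangle\le p_u(a)$. So the labels that violate the unary constraint have total mass at most
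$$d_\sigma(u,v)+d_{\sigma'}(u,v)\le\varepsilon_e+L_e.$$
In expectation, the constraints of the first kind contribute $O(\varepsilon\log^2(1/\varepsilon))=O(\delta)$. ∎

### 3.2 From an average of labelings to one labeling

Fix labels for the centers. The tree constraints then prescribe a label for each $v\notin N$. We say that $v$ *deviates* in a partial labeling if its value is neither this label nor $\bot$. The *penalty* of the partial labeling is the sum of $\nu(v)/\rho(v)$ over the variables that deviate.

**Lemma 3.3 (Fixing lemma)** *Let $x^1,\dots,x^M$ be partial labelings that give the fixed labels to the centers. Suppose that, on average over them, the cost is $O(\delta)$, the penalty is $O(\delta)$, and each label $a$ is used at most $k_{j,a}+\frac12$ times in each $V_j$. Then a feasible labeling of cost $O(\delta)$ can be found in expected polynomial time.*

**Proof :** We cut $V\setminus N$ into parts and use one of the $x^i$ on each part. Call a constraint *free* if it has two distinct variables $u,v\notin N$, and put $\rho_e=\max(\rho(u),\rho(v))$.

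*A random partition.* Choose $\theta,\theta'$ uniformly in $[0,1)$ and a standard Gaussian vector $g$. For $v\notin N$ let $i(v)=\lfloor\log_2\rho(v)+\theta\rfloor$ and $\omega(v)=2^{i(v)/2}/(3q^3)$. The *signature* of $v$ consists of $i(v)$ and the multiset
$$\big\{\lfloor\langle g,v_a\rangle/\omega(v)+\theta'\rfloor:\ a\in D\big\}.$$

The two variables of a free constraint $x_v=\sigma(x_u)$ have different signatures with probability at most $C\sqrt{\ell_e/\rho_e}$. To see this, we may assume that $\ell_e\le\rho_e/2$. Then $i(u)\ne i(v)$ with probability $O(\ell_e/\rho_e)$. If $i(u)=i(v)$, the multisets differ with probability at most
$$\sum_a\|u_a-v_{\sigma(a)}\|/\omega(v)\le\sqrt{2q\ell_e}/\omega(v).$$

On the other hand, if $d(u,v)\ge\rho(v)/2$, then the signatures agree with probability at most $1/2$. Indeed, every matching of the labels then contains a pair with $\|u_a-v_b\|^2\ge\rho(v)/q$. Agreement requires $|\langle g,u_a-v_b\rangle|<\omega(v)$ for some such pair. There are at most $q^2$ pairs, and for each the probability is at most $\sqrt{2q}/(3q^3)$.

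*A linear program.* We maintain a partition of $V\setminus N$, and for each part a distribution on $\{1,\dots,M\}$. Write $\lambda_v$ for the distribution of the part of $v$. At the start there is one part, with the uniform distribution. A free constraint is *cut* if its variables lie in different parts. Define
$$viol_e=\sum_{v\in e\setminus N}\Pr_{i\sim\lambda_v}(x^i\text{ violates }e),\qquad dev_e=\sum_{v\in e\setminus N}\Pr_{i\sim\lambda_v}(\text{a variable of }e\text{ deviates in }x^i),$$
$$F=\sum_ew_e\,viol_e+\sum_{e\text{ cut}}w_e\,dev_e,\qquad P=\sum_{e\text{ free}}w_e\frac{\sqrt{\ell_e}}{\rho_e}\,dev_e .$$
These are linear in the distributions. By assumption, the initial values $F_0$ and $P_0$ are $O(\delta)$.

We preserve $b=cq+1$ linear inequalities. One is $P\le P_0$. The others say that if each $v\notin N$ takes its value from $x^i$ with $i\sim\lambda_v$, then the expected counts, centers included, are at most $k_{j,a}+\frac12$.

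A part is *closed* if its distribution is a point mass. Closed parts are never changed. Let $U$ be the union of the other parts. While $\nu(U)>32b^2\varepsilon$, perform the following round.

1. Refine the parts inside $U$ by $\lceil\log_2(32b^2)\rceil$ independent signatures. New parts inherit their distributions.
2. Minimize $F$ over the distributions of these parts, subject to the $b$ inequalities, and take an optimal vertex.

*Analysis of a round.* By (4) and the bound on agreement, the expected sum of $\nu(Q)^2$ over the new parts $Q$ is at most
$$\nu(U)\Big(\varepsilon+\frac{\nu(U)}{32b^2}\Big)\le\frac{\nu(U)^2}{16b^2}.$$
So with probability at least $3/4$, every new part has measure at most $\nu(U)/(2b)$.

Since $dev_e\le2$, the Cauchy–Schwarz inequality bounds the expected increase of $F$ in step 1 by
$$C\sum_{\text{free }e\subseteq U}w_e\sqrt{\ell_e/\rho_e}\;dev_e\le C\sqrt{P}\,\Big(\sum_{\text{free }e\subseteq U}w_e\sqrt{\ell_e}\;dev_e\Big)^{1/2}\le C\sqrt{P_0\,\nu(U)} .$$
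We resample the signatures until all new parts have measure at most $\nu(U)/(2b)$ and the increase is at most four times this bound. Each attempt succeeds with probability at least $1/2$.

Step 2 does not increase $F$. Its feasible region is a product of simplices cut by $b$ inequalities, so at a vertex all but $b$ of the parts are closed. This is the familiar Shapley–Folkman argument. Therefore each round halves $\nu(U)$. The increases of $F$ form a geometric series, and at the end
$$F\le F_0+O\big(\sqrt{P_0\,\nu(V)}\big)=O(\delta).$$

*The labeling.* Give the centers their fixed labels, give each closed part the values of its $x^i$, and give $\bot$ to $U$. The counts are integers not exceeding $k_{j,a}+\frac12$, so they are at most $k_{j,a}$.

By (3), the constraints that meet $U$ weigh at most $\nu(U)/\delta=O(\delta)$. Constraints on centers alone have the same cost as in every $x^i$, which is $O(\delta)$.

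Every other violated constraint contributes at least its weight to $F$. This is clear if it is not cut. If it is cut and $viol_e=dev_e=0$, then both labelings involved satisfy it and give both of its variables their prescribed labels, so it is satisfied. ∎

### 3.3 The algorithm

Lemma 3.2 makes $\Lambda$ cheap for $y$, and we need it to be cheap for $x^*$. As in [Räc08, AF09], we pass from one to the other by iteration. Here it takes the form of projected gradient ascent [Zin03].

**Algorithm $A_{UG}$ :** Start with any $y\in K$. Repeat the following $O(n^2G^2/\varepsilon)$ times, and return the best labeling found.

1. Construct centers, cells, a tree and $\Lambda$ from $y$. Resample until $\Lambda(y)\le2C_1\delta$.
2. For each cell, each label of its center and each integer vector of counts, solve $(SDP)$ on the cell. The center is fixed to that label, and the sums of $p_v(a)$ over the groups are fixed to those counts. The objective is $1/\delta$ times the cost of the original constraints inside the cell, plus the cost of the constraints of $\Lambda$ inside the cell.
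3. Choose one solution for each cell, so that the counts add up to the $k_{j,a}$. Minimize the sum of their objectives plus the weight of the violated constraints of $\Lambda$ between centers.
4. Round the chosen solutions by Lemma 2.3 with $\tau=\delta$. Do so independently $M=100cqn^2$ times. If the samples satisfy the assumptions of Lemma 3.3, apply it.
5. Replace $y$ by the point of $K$ nearest to $y+(\delta/G^2)\nabla\Lambda$.

The constraints between centers form a tree, and there are $n^{O(cq)}$ vectors of counts. So step 3 is a dynamic program of polynomial size. Lemma 2.3 applies in step 4 because permutations and unary relations form a BM language.

**Proof of Theorem 3.1 :** If $\Lambda(x^*)>\Lambda(y)+\delta$ in some iteration, then step 5 decreases $\|y-x^*\|^2$ by at least $\delta^2/G^2$. The squared diameter of $K$ is $O(n^2)$. Hence some iteration has $\Lambda(x^*)\le(2C_1+1)\delta$. Consider the first one.

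The restrictions of $x^*$ to the cells are feasible in step 2, and their counts add up correctly. So the minimum in step 3 is at most $\varepsilon/\delta+\Lambda(x^*)=O(\delta)$.

Now consider one sample in step 4. The centers keep their labels. By Lemma 2.3(b), the constraints inside cells have expected cost $O(\delta)$.

Once the centers are labeled, every constraint of $\Lambda$ involves at most one other variable. So by Lemma 2.3(a), the constraints of $\Lambda$ that are violated by labels other than $\bot$ have expected weight $O(\delta)$. This bounds the expected penalty. It also bounds the expected cost of the crossing constraints, apart from the $O(\delta)$ caused by the value $\bot$. Finally, the expected counts are at most $k_{j,a}$.

By the inequalities of Markov and Chebyshev, the $M$ samples satisfy the assumptions of Lemma 3.3 with probability at least $1/2$. The lemma then gives a feasible labeling of cost $O(\delta)$. Truncating the resampling loops and repeating the algorithm gives a polynomial running time and a high probability of success. ∎

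## 4 The remaining languages

**Proposition 4.1** *For a product language of arity at most $r$, a feasible labeling of cost at most $r\cdot Opt$ can be found in polynomial time.*

**Proof :** Charge $w_e$ for every position of $e$ whose label lies outside the corresponding factor of the relation. The total charge lies between the cost and $r$ times the cost. It is a sum over variables, so minimizing it under the size constraints is a transportation problem. ∎

We use the Small-Set Expansion Hypothesis of [RS10] only through the following consequence [RST12, Theorem 3.5]. In a graph of total edge weight 1, let $\mu$ be the distribution on vertices proportional to degree. There is $c_0>0$ such that for every small enough $\varepsilon$ it is $NP$-hard to distinguish between two cases.

- *Yes :* some set $S$ with $\mu(S)=\frac12$ cuts weight at most $\varepsilon$.
- *No :* every set $S$ with $\frac14\le\mu(S)\le\frac34$ cuts weight at least $c_0\sqrt\varepsilon$.

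**Theorem 4.2** *Assume the Small-Set Expansion Hypothesis, and let $c\ge2^q+2$. For every $\Gamma$ there is $\eta>0$ such that the following hold for all small enough $\varepsilon>0$.*

*(a) If $\Gamma$ is a BM language but not a product language, it is $NP$-hard to distinguish $Opt\le\varepsilon$ from $Opt\ge\eta\sqrt\varepsilon$.*

*(b) If $\Gamma$ is not a BM language, it is $NP$-hard to distinguish $Opt\le\varepsilon$ from $Opt\ge\eta$.*

**Proof :** *Gadgets.* Groups can simulate unary relations. To confine $t$ variables to a set $L$ and otherwise leave them unrestricted, put them in a group with $(|L|-1)t$ unconstrained variables, and ask for each label of $L$ exactly $t$ times.

We build instances over relations of $\langle\Gamma\rangle$ with at most two groups, in which each variable is confined to the two labels that its relations allow. These relations have definitions without equality. In (a) this is explicit. In (b) no two coordinates are always equal, so equalities can be removed by identifying variables.

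Replace each constraint by its definition, with fresh auxiliary variables, and divide its weight equally among the relations of $\Gamma$ that occur there. Confining the auxiliary variables takes at most $2^q$ further groups. The optimum does not increase, and it decreases by at most a constant factor.

*Copies of vertices.* Take a graph as above, with $n$ vertices and $m$ edges, and an even $J\ge(n+m)/\varepsilon$. Form a group from $\lceil J\mu(v)\rceil$ copies of each vertex $v$ and $n$ unconstrained variables. It uses two labels, called 0 and 1, and exactly $J/2+n$ of its variables must get 1. In the Yes case, labeling exactly the copies of $S$ by 1 extends to the whole group.

For any feasible labeling, let $\varphi(v)$ be the fraction of copies of $v$ labeled 1. Then $|E_\mu[\varphi]-\frac12|\le\varepsilon$. For a random edge $uv$, put
$$cut(\varphi)=E\big[\varphi(u)(1-\varphi(v))+\varphi(v)(1-\varphi(u))\big].$$
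The expression in brackets is at least $\min(\varphi(u),1-\varphi(u))$. So if $\varepsilon$ and $cut(\varphi)$ are at most $1/20$, all sets $\{\varphi>t\}$ with $t\in[\frac13,\frac23]$ have measure in $[\frac14,\frac34]$. The expression is also at least $|\varphi(u)-\varphi(v)|$, so one of these sets cuts at most $3\,cut(\varphi)$. Hence in the No case $cut(\varphi)\ge c_1\sqrt\varepsilon$ for a constant $c_1>0$.

*Part (a).* By Lemma 2.1(a), some binary projection of a relation in $\Gamma$ is rectangular and is not a product. Restricted to two suitable labels on each side, it is a bijection. Composing it with its inverse defines equality on two labels. Spread the weight of each edge $uv$ evenly over equality constraints between copies of $u$ and copies of $v$. The cost is $cut(\varphi)$, which proves (a).

*Part (b).* Apply Lemma 2.1(b). Suppose first that $\langle\Gamma\rangle$ contains a copy of $x\oplus y\oplus z=1$. Fixing one coordinate gives a bijection between the labels of the other two. So we can define a parity equation on a single pair of labels, then disequality on this pair, and then the opposite parity equation. It is $NP$-hard to tell whether a system of such equations can be satisfied up to weight $\varepsilon$, or always has weight at least $1/3$ violated [Hås01].

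Otherwise $\langle\Gamma\rangle$ contains a copy of $x\vee y$, which after renaming reads $y\le x$. Fix a small $\varepsilon_0$ with $c_1\sqrt{\varepsilon_0}\ge10\varepsilon_0$, and form the group of vertex copies for $\varepsilon_0$. Add a second group with $\lceil Jw_e\rceil$ copies of each edge $e$, of which exactly $\lceil(\frac12-\varepsilon_0)J\rceil$ in all must get 1. Distribute $w_e$ over the constraints $y\le x$, where $y$ is a random copy of $e$ and $x$ is a random copy of a random endpoint.

In the Yes case, the edges inside $S$ weigh at least $\frac12-\frac{\varepsilon_0}2$, so $Opt=0$. In the No case, let $\psi(e)$ be the fraction of copies of $e=uv$ labeled 1. Then
$$\psi(e)\le\varphi(u)\varphi(v)+\psi(e)\big(2-\varphi(u)-\varphi(v)\big).$$
Averaging over the edges gives
$$\tfrac12-2\varepsilon_0\le\tfrac12+\varepsilon_0-\tfrac12\,cut(\varphi)+2\cdot\text{cost}.$$
So the cost is at least $\varepsilon_0$. ∎

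## 5 Summary and concluding remarks

Every BM language admits loss $O(\sqrt\varepsilon)$ with exact sizes. For unique games, and hence for every BM language on two labels, a single polynomial time algorithm achieves this for all $\varepsilon$. Under the assumptions of Theorem 4.2 only three rates occur, and each is represented among the four problems of [FL01].

Our results concern almost satisfiable instances, and do not determine the best approximation ratios of these problems. For general BM languages, we do not know whether loss $O(\sqrt\varepsilon)$ is possible in time independent of $\varepsilon$. The method of Section 3 would need different trees for different depths of the block structure. The lower bounds of Theorem 4.2 use several groups, and we do not claim them for $c=1$.

## Appendix

### A Blocks

Two equivalence relations on the same set *cross* if a class of one and a class of the other intersect, and neither contains the other. Bulatov and Marx [BM10, Section 3] show that $\Gamma$ is a BM language exactly when the relations definable from $\Gamma$ and equality have three properties. The binary ones are rectangular, no two equivalence relations cross, and every relation is the conjunction of its binary projections. In that case $\Gamma$ has conservative majority and minority polymorphisms [BM10, Lemma 3.5].

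**Proof of Lemma 2.1 :** (a) Conservative polymorphisms preserve all unary relations, and hence all of $\langle\Gamma\rangle$. A minority polymorphism makes binary relations rectangular. A majority polymorphism makes relations the conjunctions of their binary projections [BM10, Section 2].

(b) Suppose that $\langle\Gamma\rangle$ contains no copy of $x\vee y$. Then its binary relations are rectangular.

Suppose that classes $A$ of $\alpha$ and $B$ of $\beta$ cross. Choose $a\in A\setminus B$, $b\in A\cap B$ and $b'\in B\setminus A$. On $\{a,b'\}^2$, the relation
$$\exists z\in\{a,b,b'\}:\ \alpha(x,z)\wedge\beta(z,y)$$
contains all pairs except $(b',a)$. This is a copy of $x\vee y$, so no crossing occurs.

Since $\Gamma$ is not a BM language, the third property fails. So some relation excludes a tuple $t$ although all its binary projections allow $t$. Project to a minimal set of coordinates on which $t$ is still excluded. There are at least three of them, and for each one some value $t'_i\ne t_i$ in that coordinate makes the tuple allowed.

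Fix all but three coordinates to their values in $t$. Restrict these three to $\{t_i,t'_i\}$, renamed $\{0,1\}$. The resulting relation contains $100$, $010$ and $001$, but not $000$. It has no tuple with exactly two 1s, since fixing the remaining coordinate to 0 would give $x\vee y$. It contains $111$, since otherwise a binary projection would have exactly three pairs. So it is $x\oplus y\oplus z=1$. ∎

**Proof of Lemma 2.2 :** If $|T|=1$, its only block is $T$. Otherwise consider the equivalence relations on $T$ that lie in $\langle\Gamma\rangle$ and have at least two classes. Equality is one of them. By rectangularity and the argument above, no two of them cross. So for any two, $\alpha\circ\beta=\alpha\cup\beta$ is again an equivalence relation, and each of its classes is a class of $\alpha$ or of $\beta$. Hence there is a coarsest one, $\theta_T$. Its classes are the blocks.

(a) If $R\ne T\times T'$, it is a union of at least two rectangles $A_i\times B_i$. The partitions $\{A_i\}$ and $\{B_i\}$ are given by $R\circ R^{-1}$ and $R^{-1}\circ R$, so they refine $\theta_T$ and $\theta_{T'}$. The map $\alpha\mapsto R^{-1}\circ\alpha\circ R$ is an order preserving bijection between their coarsenings in $\langle\Gamma\rangle$. It therefore maps $\theta_T$ to $\theta_{T'}$.

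(b) For $|T|\ge2$, apply (a) to $\theta_T\cap(T\times T')$. ∎

### B Estimates for the rounding lemma

We use the notation of the proof of Lemma 2.3(b).

**Lemma B.1** *$\Pr(X>\xi)\le C\xi_0/\xi$ for all $\xi>0$.*

**Proof :** Assume that $\xi\ge\xi_0$. For $\pi(Z)>\zeta$, define an event $\mathcal E(Z,\zeta)$. It is the certain event if $4q^2\zeta\ge\pi(Z)/2$. Otherwise it says that a threshold lies within $4q^2\zeta$ of $\pi(Z)$. Its probability is at most $C\zeta/\pi(Z)$, and it depends only on the $t_i$ with $\pi(Z)/4<2^i<2\pi(Z)$.

Suppose that $X>\xi$, and build a sequence starting from $\xi_0$. If $\xi_{i-1}\le\xi$, then $\xi_{i-1}$ is not quiet. So $\mathcal E(Z_i,\xi_{i-1})$ holds for some $Z_i$ with $\pi(Z_i)>\xi_{i-1}$. Let $\xi_i$ be the number of the form $2^j\xi_0$ in $[8\pi(Z_i),16\pi(Z_i))$. Stop when $\xi_r>\xi$.

We have $\pi(Z_{i+1})>8\pi(Z_i)$. So the sets $Z_i$ are distinct, which leaves a constant number of possible sequences, each of constant length. Also, the events of a fixed sequence depend on disjoint sets of thresholds. Its probability is therefore at most
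$$\prod_{i=1}^r\frac{C\xi_{i-1}}{\pi(Z_i)}\le\prod_{i=1}^r\frac{16C\xi_{i-1}}{\xi_i}\le(16C)^r\,\frac{\xi_0}{\xi}.\qquad∎$$

**Lemma B.2** *Suppose that a true run and its reference run both reach a split, with sets $T$ and $T\cap B$. The probability that the outcomes do not correspond is at most $C\sqrt{\Delta/p(T)}$.*

**Proof :** Let $A,A'$ be disjoint nonempty unions of blocks. Let $p,p'$ be their true masses and $r,r'$ their reference masses. Before normalization, the true and reference vectors $z(A,A')$ have squared norms $1/p+1/p'$ and $1/r+1/r'$, and inner product $1/p+1/p'$. So the angle $\vartheta$ between them is acute or zero, and
$$\cos^2\vartheta=\frac{1/p+1/p'}{1/r+1/r'}\ge1-\frac{\Delta}{\min(p,p')},\qquad\text{whence}\qquad \vartheta\le2\sqrt{\frac{\Delta}{\min(p,p')}} . \tag{5}$$

For unit vectors $z,z'$ at angle $\vartheta$ and any real $t$, the events $\langle g,z\rangle\le t$ and $\langle g,z'\rangle\le t$ differ with probability at most $\vartheta e^{-t^2/2}$. Indeed, the projection of $g$ to their plane must have length at least $|t|$, which has probability $e^{-t^2/2}$. Given this length, its direction must lie in two arcs of length at most $\vartheta$ each.

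If $L=T$ at the start of step 4, then all blocks have the same level, and so each has mass at least $p(T)/(4q)$. The chosen block is determined by the signs of $\langle g_h,z(A,A')\rangle$ over pairs of blocks. By (5), the choices differ with probability $O(\sqrt{\Delta/p(T)})$.

Now suppose that the sets $L$ correspond. Let $\beta=p(L)/p(T)$ and $t=\Phi^{-1}(\beta)$. The reference value of $\beta$ differs by at most $\Delta/p(T)\le1$, and changing the threshold accordingly changes the outcome with at most this probability.

Finally, $\Phi(-|t|)=\Omega(e^{-t^2})$ gives $e^{-t^2/2}\le C\sqrt{\min(\beta,1-\beta)}$. So by (5), changing the vector changes the outcome with probability at most
$$C\sqrt{\frac{\Delta}{p(T)\min(\beta,1-\beta)}}\,\sqrt{\min(\beta,1-\beta)}=C\sqrt{\frac{\Delta}{p(T)}} .\qquad∎$$
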